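# Transfer Learning from Many Small Groups: Minimax Rates for Offset Regression with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the minimax risk of transfer learning when each group's regression function is a shared function plus an offset. The groups have a common covariate distribution, and their number and sizes are arbitrary. Suppose that deep ReLU networks learn the shared function at rate $\phi_0$ and each offset at rate $\phi_1$. With $n$ observations, of which $n_\ell$ are in group $\ell$, one expects the risk $\phi_0(n)+\phi_1(n_\ell)$. We show that the minimax risk has a third, explicit term, caused by the small groups. If a target of size $m$ borrows a complex shared function from sources of size $k$, and the offsets have $W\le k\le m$ parameters, this term is $W/\sqrt{km}$. The rate is attained adaptively by aligning the groups and then fine-tuning repeatedly, from the smallest groups to the largest. For hierarchical composition models that allow Lipschitz components, it is the best possible dimension-free rate. We also show that pooling followed by fine-tuning can be polynomially suboptimal, and that fine-tuning can require a network much larger than any true offset.

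## 1. Introduction

Pretraining data often come from many groups, such as users, clinics or devices, most of which contribute few observations. The hope is that these groups together reveal what they share, so that a target group pays only for learning what is specific to it. This paper asks whether many small groups can deliver that benefit.

We study the model of Ren et al. (2026). Group $\ell\in\{1,\dots,L\}$ provides $n_\ell$ observations
$$y_{\ell i}=g_{0,\ell}(x_{\ell i})+\epsilon_{\ell i},\qquad g_{0,\ell}=f_0+f_{0,\ell},\tag{1}$$
where $f_0$ is shared, $f_{0,\ell}$ is an offset, and $n=\sum_\ell n_\ell$. Write $\phi_0(t)$ and $\phi_1(t)$ for the rates at which the shared function and an offset can be learned from $t$ direct observations.

Ren et al. pool all groups and then fit a correction for each group. With sample splitting they obtain a rate of the form $\phi_0(n)+\phi_1(n_\ell)$, and they allow $L$ to grow. However, they assume that the *pooled mean*, and the deviations from it, are hierarchical compositions. For growing $L$ this does not follow from the same assumption on $f_0$ and the $f_{0,\ell}$. Compositional classes and network classes are not convex, so an average of many simple offsets can be complicated.

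We place the assumptions on the functions in (1). Order the groups so that $n_1\ge\dots\ge n_L\ge1$, and let
$$N_t=\sum_{j:\,n_j>t}n_j$$
count the observations in groups of size above $t$. Our main result is that the minimax risk for group $\ell$ is, up to logarithmic factors,
$$R_\ell=\phi_0(n)+\phi_1(n_\ell)+\Psi,\qquad \Psi=\max_{1\le t<n_1}\min\Big\{\phi_0(N_t),\ \phi_1(t)\sqrt{t/N_t}\Big\}.\tag{2}$$
The maximum is over integers, and is zero if $n_1=1$. At each threshold $t$, the larger groups must either learn $f_0$ themselves or remove a bias left by the smaller ones. The paper makes three contributions.

**An Estimator for Arbitrary Group Sizes.** Theorem 3.3 attains (2) for all groups at once and for general function classes. The estimator needs no knowledge of $\phi_0$ or $\phi_1$. It can benefit from sources that are too small to estimate their own offsets, including sources with one observation.

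**Matching Lower Bounds.** Theorem 3.5 shows that (2) is minimax for deep ReLU networks, for every pair of rates and every list of group sizes. Theorem 3.7 shows that it is the best dimension-free rate for hierarchical composition models that allow Lipschitz components. In particular, no method attains $\phi_0(n)+\phi_1(n_\ell)$ in general.

**Limits of Two-Stage Learning.** Proposition 3.8 shows that discarding the source labels can cost a polynomial factor, even with balanced groups. Corollary 3.9 shows that, however pretraining is done, a fine-tuning network of the same size as the true offsets can be too small.

### 1.1 Related Literature

**Transfer Learning.** Offset methods for nonparametric regression are studied by Wang et al. (2016), Du et al. (2017) and Cai and Pu (2024), and with deep networks by Chai et al. (2026) and Ren et al. (2026). Much of the theory for many sources bounds the offsets in a norm (Li et al., 2022; Duan and Wang, 2023; Chakraborty and Maity, 2026). Averaging preserves such a bound, so the effect studied here does not arise.

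The closest work on nonconvex offsets concerns sparse differences between linear models. Xu and Bastani (2021) and Huang et al. (2023) aggregate groupwise estimates robustly and then correct the aggregate for each group. To our knowledge, neither $\Psi$ nor a matching lower bound appears in that literature. Hanneke and Xu (2026) study a different obstacle, which is not knowing the quality of each source. Here all sources are known to satisfy the same assumption, and the obstacle is an incidental parameter problem in the sense of Neyman and Scott (1948).

**Deep Networks and Proof Techniques.** Single-group rates for compositional models are due to Schmidt-Hieber (2020) and Kohler and Langer (2021). Our upper bound uses complexity regularization (Barron, 1991), signed responses (Tian et al., 2014), and Maurey's sampling argument (Pisier, 1981). The last is applied at several scales, as in entropy bounds for convex hulls (Carl, 1997).

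Our lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). Its scalar ingredient is that a few shifted Gaussian means can conceal the location of the rest, which is known from null estimation (Cai and Jin, 2010; Kotekal and Gao, 2024). We use it in many directions at once, so that simple offsets conceal a complex shared function.

### 1.2 Notation

Covariates lie in $[0,1]^d$ and have distribution $P$, and $\|\cdot\|$ is the $\mathcal L_2(P)$ norm. We write $a\vee b=\max\{a,b\}$, and $T$ denotes truncation to $[-7,7]$. Positive constants $c,C$ may change between occurrences. They are absolute, except in Theorem 3.7 and its proof, where they may depend on $d$ and the composition models. Throughout, $n$ exceeds a sufficiently large constant of the same kind.

### 1.3 Outline

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. Appendix A defines the composition models, and Appendix B contains the proofs.

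## 2. Methodology

The estimator is built from a class $\mathcal N$ of bounded functions, each with a size $|h|\in\{0,1,2,\dots\}$.

**Assumption 2.1.**

(a) The zero function is in $\mathcal N$ and has size zero. If $h,h'\in\mathcal N$ and $a\in[-1,1]$, then $h+ah'\in\mathcal N$ and $|h+ah'|\le|h|+|h'|$.

(b) For some $\lambda\ge1$ and every integer $0\le W\le n$, the set $\{h:|h|\le W\}$ contains a supremum-norm $1/n$-net $\mathcal N_W$ with at most $e^{\lambda W}$ elements.

Put $\tau=C_0\lambda\log n$ for a large constant $C_0$. Each step below specifies some data and some candidates $v$, built from pairs $(W,h)$ with $W\le n$ and $h\in\mathcal N_W$. The *fit* is the candidate that minimizes
$$\sum_i\big(y_i-v(x_i)\big)^2+\tau W.\tag{3}$$
Split group $j$ into $\lfloor n_j/2\rfloor$ observations for alignment and $\lceil n_j/2\rceil$ for pooling.

**Alignment.** We first estimate $\Delta_j=f_{0,j}-f_{0,1}$. Set $\hat\Delta_j=0$ if $j=1$ or $n_j=1$. Otherwise, take the alignment observations of group $j$ with responses multiplied by $2$, and equally many alignment observations of group $1$ with responses multiplied by $-2$. Let $\hat\Delta_j$ be the fit to these data among candidates $v=h$ with $\|h\|_\infty\le5$. The shared function cancels on average, so its complexity plays no role in this step.

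**Fine-Tuning in Order of Size.** Replace each pooling response $y_{ji}$ by $y_{ji}-\hat\Delta_j(x_{ji})$. List these observations group by group, starting with group 1. For $r\ge0$, block $r$ consists of positions $2^r,\dots,2^{r+1}-1$. Let $\bar r$ be the last complete block, and let $\underline r$ be the last block contained in group 1. Then
$$2^{\bar r}>n/8,\qquad 2^{\underline r}>n_1/8.\tag{4}$$

Set $\hat u_{\bar r+1}=0$. For $r=\bar r,\bar r-1,\dots,\underline r$, let $\hat u_r$ be the fit to block $r$ among the candidates $T(h)$ and $T(\hat u_{r+1}+h)$. Thus each step either restarts or corrects its predecessor, using half as much data from groups that are at least as large. The final estimator is
$$\hat g_\ell=\hat u_{\underline r}+\hat\Delta_\ell.\tag{5}$$

### 2.1 Deep ReLU Networks as the Base Class

A network is an acyclic graph of hidden units. Each unit applies $z\mapsto z_+$ to an affine function of the inputs and earlier units, and the output is a linear combination of the units. We allow depth at most $\log^2n$ and parameters in $[-n,n]$. The size $|h|$ is the least number of nonzero parameters in such a representation of $h$.

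Placing two networks side by side verifies Assumption 2.1(a). For $d,W\le n$, there are at most $n^{CW}$ graphs with $W$ nonzero parameters. On each graph the output is $n^{C\log^2n}$-Lipschitz in the parameters. Rounding them verifies Assumption 2.1(b) with $\lambda=C\log^3n$.

## 3. Theory

**Assumption 3.1.** The observations are independent, every $x_{ji}$ has the same unknown distribution $P$, and $\mathbb E(e^{z\epsilon_{ji}}\mid x_{ji})\le e^{z^2/2}$ for all real $z$.

Random group labels that are independent of the covariates are covered by conditioning on the labels.

**Definition 3.2.** A *rate* is a nonincreasing function $\phi$ on $[1,\infty)$ such that $\phi(1)=1$ and $t\phi(t)$ is nondecreasing. The class $\mathcal A(\phi)$ consists of the functions $f$ with $\|f\|_\infty\le1$ such that, for every $t\in[1,n]$, some $h\in\mathcal N$ satisfies
$$\|f-h\|_\infty^2+|h|/t\le\phi(t).$$

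This is the usual balance of approximation and estimation errors. By Lemma B.1, the fit (3) learns any $f\in\mathcal A(\phi)$ from $t$ observations with risk at most $C\tau\phi(t)$. For example, networks of size $W\ge1$ that are bounded by 1 belong to the class with $\phi(t)=\min\{1,W/t\}$.

### 3.1 General Result

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 3.1 hold, that $f_0\in\mathcal A(\phi_0)$, and that $f_{0,j}\in\mathcal A(\phi_1)$ for all $j$. Then, for every $\ell$, the estimator (5) satisfies*
$$\mathbb E\|\hat g_\ell-g_{0,\ell}\|^2\le C\lambda R_\ell\log^4n.$$

To see where $\Psi$ comes from, take offsets with $W$ parameters and sources of size $k\ge W$. Each alignment error has about $W$ parameters and squared norm about $W/k$. These errors need not average to zero. However, their average is within squared distance $W/(kJ)$ of an average of only $J$ of them. Learning that shorter average from $m$ target observations costs $JW/m$. The choice $J=\sqrt{m/k}$ gives $W/\sqrt{km}$.

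**Remark 3.4.** If group $j$ has covariate distribution $P_j$ and $dP/dP_j$ is known and uniformly bounded, weight each squared residual in (3) by this ratio. Lemma B.1 then holds with constants depending on the bound, and the rest of the proof is unchanged.

### 3.2 Minimax Rates with Deep ReLU Networks

From now on, $\mathcal N$ is the network class of Section 2.1 and $d\le n$. Put $\Lambda=C_1\log^2n$ for a large constant $C_1$. Define
$$\mathfrak M_\ell=\inf_{\hat g}\ \sup\ \mathbb E\|\hat g-g_{0,\ell}\|^2,$$
where the supremum is over all functions and distributions allowed in Theorem 3.3.

**Theorem 3.5.** *Let $\phi_0,\phi_1$ be rates with $\phi_0(\Lambda)=\phi_1(\Lambda)=1$. For every $L$, all group sizes and every $\ell$,*
$$cR_\ell/\log^4n\ \le\ \mathfrak M_\ell\ \le\ CR_\ell\log^7n.$$
*The lower bound holds with uniform covariates and standard Gaussian noise.*

The normalization is mild. Replacing any rate by $\phi(t)\vee\min\{1,\Lambda/t\}$ enforces it and changes the rate by a factor of at most $\Lambda$.

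**Remark 3.6.** The term $\Psi$ is harmless in two cases. For groups of comparable size, we use $\Psi\le\phi_0(n)+\phi_1(n_L)$. If $\sqrt t\,\phi_1(t)$ is nondecreasing, then $\Psi\le\phi_1(n_1)$ for all group sizes.

Otherwise it can dominate. Table 1 considers one target of size $m$ and sources of size $k\le m$. It assumes that $\phi_0(n)$ is negligible and that $\phi_0(m)$ exceeds the listed risks, which is the setting where transfer matters most.

*Table 1. Target risk, up to logarithmic factors.*

| Offset rate $\phi_1(t)$ | Regime | Risk if $f_0$ is known | Minimax risk |
|---|---|---|---|
| $\min\{1,W/t\}$ | $k\le W<m$ | $W/m$ | $\sqrt{W/m}$ |
| $\min\{1,W/t\}$ | $W\le k\le m$ | $W/m$ | $W/\sqrt{km}$ |
| $t^{-2p/(2p+K)}$ | $p\le K/2$ | $m^{-2p/(2p+K)}$ | $m^{-2p/(2p+K)}$ |
| $t^{-2p/(2p+K)}$ | $p>K/2$ | $m^{-2p/(2p+K)}$ | $k^{-\frac{2p-K}{2(2p+K)}}\,m^{-1/2}$ |

Polynomially many further sources of size $k$ do not close these gaps. Neither does a random-effects assumption: in this design, the prior that produces the gaps makes all $L$ offsets independent and identically distributed given $f_0$.

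Groups of intermediate size do help. Suppose we add groups of size $k'\in(k,m)$ which, together with the target, contain $N'$ observations. The risk in the second row becomes at most $W/\sqrt{kN'}+W/\sqrt{k'm}$, even if $N'$ observations are far too few to learn $f_0$.

### 3.3 Hierarchical Composition Models

Let $\mathcal H(l,\mathcal P)$ be the class of compositions of depth $l$ whose components have smoothness and input dimension $(p,K)\in\mathcal P$; see Appendix A. Fix finite sets $\mathcal P_0,\mathcal P_1\subset[1,\infty)\times\mathbb Z^+$, and let $p_{\max},K_{\max}$ be the largest values occurring in them. For $i=0,1$, put
$$\gamma_i=\max_{(p,K)\in\mathcal P_i}K/p,\qquad\phi_i(t)=t^{-2/(2+\gamma_i)}.$$

**Theorem 3.7.** *Suppose that Assumption 3.1 holds, $f_0\in\mathcal H(l,\mathcal P_0)$, and $f_{0,j}\in\mathcal H(l,\mathcal P_1)$ for all $j$.*

*(a) The estimator (5) has risk at most $CR_\ell\log^8n$ for every $\ell$.*

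*(b) Suppose that each $\mathcal P_i$ contains a pair with $p=1$ and a pair with $K\ge2$, possibly the same pair. Let $d\ge K_{\max}$ and $l\ge3\log_2d+10$. Then, for all group sizes, the minimax risk for group $\ell$ is at least*
$$c\big\{\phi_0(n)+\phi_1(n_\ell)+n^{-(2p_{\max}+13)/d}\,\Psi\big\}.$$

The exponent in the last factor tends to zero as $d$ grows. Hence no bound whose exponents are independent of dimension and depth can improve (2) by a power of $n$.

For example, take $\mathcal P_0=\{(1,10)\}$ and $\mathcal P_1=\{(1,1),(2,2)\}$ in the design of Table 1. The expected rate is $n^{-1/6}+m^{-2/3}$, whereas the best dimension-free rate is $n^{-1/6}+k^{-1/6}m^{-1/2}$.

### 3.4 Limits of Two-Stage Estimators

We return to the classes of Theorem 3.5. To estimate $g_{0,1}$, the procedure of Ren et al. uses the labels only to identify group 1. This is true for any choice of function classes, with or without sample splitting. The next result uses random labels, as they do.

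**Proposition 3.8.** *Let the $n$ labels be independent of each other and of the covariates. Suppose that label 1 has probability $m/n$, where $m\ge\Lambda^2$, and that the other $L-1\ge\sqrt m$ labels are equally likely. Any estimator of $g_{0,1}$ that uses each label only through whether it equals 1 has worst-case risk at least*
$$c\min\{\phi_0(m),\,m^{-1/2}\}/\log^2n.$$

For balanced groups, the estimator (5) attains $\phi_0(n)+\phi_1(m)$ up to logarithmic factors, which can be polynomially smaller. There is no conflict with Ren et al., whose theorem also requires the deviation from the pooled mean to be simple.

**Corollary 3.9.** *Let $n_1=m$, $n_2=\dots=n_L=k$ and $\phi_i(t)=\min\{1,W_i/t\}$, where $\Lambda\le W_1\le k$ and $W_0\ge W_1\sqrt{m/k}$. Let $\hat f$ be any function computed from groups $2,\dots,L$. For integers $W$ with $W_1\le W\le cW_1\sqrt{m/k}/\log^8n$,*
$$\sup\ \mathbb E\inf_{|h|\le W}\|g_{0,1}-\hat f-h\|^2\ \ge\ \frac{cW_1^2}{kW\log^{12}n}.$$

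Thus, up to logarithmic factors, a correction of the true offset size $W_1$ leaves error $W_1/k$ however well it is fitted. Reaching the minimax risk by correcting a pretrained function requires about $W_1\sqrt{m/k}$ parameters.

## 4. Conclusion

For nonconvex offset classes, the value of source data depends on how they are divided into groups. Formula (2) quantifies this dependence, and alignment followed by fine-tuning in order of size attains it.

The results have several limits. We have not optimized the logarithmic factors, and the estimator requires global minimization. The upper bound needs a common covariate distribution or known density ratios. For a composition model of fixed dimension and depth, Theorem 3.7 leaves a polynomial gap in the third term. Its lower bound does not cover models in which every component is smoother than Lipschitz.

## Appendix A. Definition of Hierarchical Composition Models

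Write $p=q+\alpha$, where $q\ge0$ is an integer and $0<\alpha\le1$. A *$(p,K)$-component* is a function on $\mathbb R^K$ whose partial derivatives of orders $0,\dots,q$ are bounded by 1, and whose derivatives of order $q$ are $\alpha$-Hölder with constant 1.

The class $\mathcal H(0,\mathcal P)$ consists of the coordinate functions. The class $\mathcal H(l,\mathcal P)$ consists of the functions $u(h_1,\dots,h_K)$, where $u$ is a $(p,K)$-component with $(p,K)\in\mathcal P$ and each $h_i\in\mathcal H(l-1,\mathcal P)$. This is the model of Kohler and Langer (2021) with the constants normalized to 1.

## Appendix B. Proofs

### B.1 Auxiliary Lemmas for the Upper Bound

**Lemma B.1.** *Let $(x_i,y_i)$, $i\le N$, be independent, with $x_i\sim P$ and $y_i=u_i(x_i)+\epsilon_i$. Suppose that $\|u_i\|_\infty\le7$ and $\mathbb E(e^{z\epsilon_i}\mid x_i)\le e^{2z^2}$, and put $u=N^{-1}\sum_iu_i$. Suppose that the candidates are nonrandom and bounded by 7, and that at most $2e^{\lambda W}$ of them have index $W$. Then the fit $(\hat v,\hat W)$ satisfies*
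$$\mathbb E\Big[\Big(1-\frac1{\log n}\Big)\|\hat v-u\|^2+\frac{\tau\hat W}{2N}\Big]\le\min_{(v,W)}\Big\{\|v-u\|^2+\frac{\tau(W+1)}N\Big\}.$$

*Proof.* Put $\theta=4\lambda/\tau=4/(C_0\log n)$ and $Z_i(v)=(y_i-v(x_i))^2-(y_i-u(x_i))^2$. The average $\bar Z(v)$ of these variables has mean $\|v-u\|^2$.

Since $Z_i=(u-v)(2u_i-u-v+2\epsilon_i)$, we have $\mathbb E(e^{-\theta Z_i}\mid x_i)\le e^{A_i}$, where
$$A_i=-\theta\,\mathbb E(Z_i\mid x_i)+8\theta^2(u-v)^2(x_i),\qquad |A_i|\le C\theta|u-v|(x_i)\le1.$$
The inequality $e^A\le1+A+A^2$ for $|A|\le1$, together with independence, gives
$$\mathbb E\exp\big\{\theta N[(1-C\theta)\|v-u\|^2-\bar Z(v)]\big\}\le1.$$
Multiply by $e^{-2\lambda W}$ and sum over the candidates. The sum is at most 4, so Jensen's inequality yields
$$(1-C\theta)\,\mathbb E\|\hat v-u\|^2\le\mathbb E\Big[\bar Z(\hat v)+\frac{\tau\hat W}{2N}\Big]+\frac{\log4}{\theta N}.$$
Add $\mathbb E\,\tau\hat W/(2N)$ to both sides and use that the fit minimizes $\bar Z(v)+\tau W/N$. Finally, $(\log4)/\theta\le\tau$, and $C\theta\le1/\log n$ when $C_0$ is large. ∎

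Define
$$\mathcal E_t(f)=\inf_{h\in\mathcal N}\big\{\|f-h\|^2+\tau|h|/t\big\}.$$
We will use that $\mathcal E_t(f\pm f')\le2\mathcal E_t(f)+2\mathcal E_t(f')$ and $\mathcal E_t\le2\mathcal E_{2t}$. Also, $\mathcal E_t(f)\le\tau\phi(t)$ for $f\in\mathcal A(\phi)$ and $1\le t\le n$.

**Lemma B.2.** *For any finite convex combination $\bar e=\sum_jp_je_j$ and any integer $r\ge0$,*
$$\mathcal E_{2^r}(\bar e)\le6\sum_jp_j\Big[2^{-r/2}\|e_j\|^2+\sum_{i=1}^r2^{(i-r)/2}\mathcal E_{2^i}(e_j)\Big].$$

*Proof.* Discard the terms with $p_j=0$. Put $h_{j0}=0$, and take any $h_{ji}\in\mathcal N$ for $1\le i\le r$. Write
$$E_{ji}=\|e_j-h_{ji}\|^2+\tau|h_{ji}|/2^i,\qquad\omega_i=2^{(i-r)/2}.$$
The increments $d_{ji}=h_{ji}-h_{j,i-1}$ satisfy $\|d_{ji}\|^2+\tau|d_{ji}|/2^i\le2(E_{ji}+E_{j,i-1})$.

Keep each increment independently with probability $\pi_{ji}=\min\{1,p_j/\omega_i\}$. Let $h$ be the sum of $(p_j/\pi_{ji})d_{ji}$ over the kept increments. The coefficients are at most 1, so $h\in\mathcal N$.

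Since $\mathbb Eh=\sum_jp_jh_{jr}$, convexity gives $\|\bar e-\mathbb Eh\|^2\le\sum_jp_jE_{jr}$. Moreover,
$$\mathbb E\|h-\mathbb Eh\|^2\le\sum_{j,\,i\ge1}p_j\omega_i\|d_{ji}\|^2,\qquad\frac{\mathbb E|h|}{2^r}\le\sum_{j,\,i\ge1}p_j\omega_i\frac{|d_{ji}|}{2^i}.$$
Adding these bounds gives $\mathcal E_{2^r}(\bar e)\le(3+2\sqrt2)\sum_jp_j\sum_{i=0}^r\omega_iE_{ji}$. Take the infimum over the $h_{ji}$. ∎

### B.2 Proof of Theorem 3.3

Write $R=R_1$ and $e_j=\Delta_j-\hat\Delta_j$.

*Step 1: alignment.* We claim that
$$\mathbb E\big[\|e_j\|^2+\tau|\hat\Delta_j|/n_j\big]\le C\tau\phi_1(n_j).\tag{6}$$
This is immediate if $j=1$ or $n_j=1$. Otherwise, the alignment fit uses at least $n_j/2$ observations, whose average regression function is $g_{0,j}-g_{0,1}=\Delta_j$.

Subtracting the approximants of $f_{0,j}$ and $f_{0,1}$ at $t=n_j$ gives $h$ with
$$\|\Delta_j-h\|_\infty^2\le4\phi_1(n_j),\qquad |h|\le2n_j\phi_1(n_j)\le n.$$
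A nearest net element is bounded by 5 and is therefore a candidate. Lemma B.1 proves (6).

For $t\le n_j$ we have $\mathcal E_t(e_j)\le\|e_j\|^2$. For $t>n_j$ we have $\mathcal E_t(e_j)\le2\mathcal E_t(\Delta_j)+2\tau|\hat\Delta_j|/t$. As $t\phi_1(t)$ is nondecreasing, (6) implies
$$\mathbb E\,\mathcal E_t(e_j)\le C\tau\phi_1(t\vee n_j),\qquad1\le t\le n.\tag{7}$$

*Step 2: the bias of a block.* Given the alignment data, block $r$ has average regression function $u_r=g_{0,1}+\bar e_r$. Here $\bar e_r$ is a convex combination, with nonrandom weights, of the $e_j$ from groups meeting the block. Each regression function $g_{0,j}-\hat\Delta_j$ is bounded by 7, and $\bar e_{\underline r}=0$.

Let $r^*$ be the largest $r\in[\underline r,\bar r]$ with $\phi_0(4\cdot2^r)>R$. If there is none, let $r^*=\underline r$. Then
$$\phi_0(2^{r^*})\le8R.\tag{8}$$
Indeed, either $r^*=\bar r$ and (4) applies, or $\phi_0(8\cdot2^{r^*})\le R$.

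We next show that
$$\mathbb E\,\mathcal E_{2^r}(\bar e_r)\le C\tau R\log n\qquad(\underline r\le r\le r^*).\tag{9}$$
Only $r>\underline r$ needs proof. Let group $j$ meet block $r$, let $0\le i\le r$, and put $t=2^i\vee n_j$. By Lemma B.2, (6) and (7), it suffices to show that $2^{(i-r)/2}\phi_1(t)\le2R$.

If $t\ge n_1$, this follows from $\phi_1(t)\le\phi_1(n_1)\le R$. Suppose that $t<n_1$. Every group of size above $t$ precedes group $j$ and contributes at least half of its observations to the list. Hence $N_t\le4\cdot2^r$, and so $\phi_0(N_t)>R\ge\Psi$. The definition of $\Psi$ then forces $\phi_1(t)\sqrt{t/N_t}\le\Psi$. Since $2^{(i-r)/2}\le2\sqrt{t/N_t}$, this proves (9).

*Step 3: propagation.* Put $\delta_r^2=\mathbb E\|\hat u_r-u_r\|^2$. Apply Lemma B.1 to block $r$, conditionally on the alignment data and on the blocks with larger index. Three observations simplify the resulting bound:

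- Truncation cannot increase the distance to $u_r$.
- Passing to the net adds at most $1/n$ to that distance.
- Comparators with $|h|>n$ may also be allowed, because their penalty exceeds the largest possible loss.

At $r^*$, use the candidates $T(h)$ and write $u_{r^*}=f_0+f_{0,1}+\bar e_{r^*}$. By (4), both $2^{-r}$ and $\phi_1(2^r)$ are at most $8R$ for $r\ge\underline r$. Thus (8) and (9) give $\delta_{r^*}^2\le C\tau R\log n$.

For $r<r^*$, use the candidates $T(\hat u_{r+1}+h)$, with $h$ approximating $u_r-u_{r+1}=\bar e_r-\bar e_{r+1}$. The triangle and Minkowski inequalities give
$$\sqrt{1-1/\log n}\;\delta_r\le\delta_{r+1}+C\big[\mathbb E\,\mathcal E_{2^r}(\bar e_r-\bar e_{r+1})+\tau2^{-r}\big]^{1/2}\le\delta_{r+1}+C\sqrt{\tau R\log n}.$$
There are at most $\log_2n$ steps, so the product of the factors $(1-1/\log n)^{-1/2}$ is bounded. Therefore $\delta_{\underline r}^2\le C\tau R\log^3n$.

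Finally, $\hat g_\ell-g_{0,\ell}=(\hat u_{\underline r}-u_{\underline r})-e_\ell$ and $R\le R_\ell$. The theorem follows from (6). ∎

### B.3 Auxiliary Lemmas for the Lower Bounds

Put $\nu=\lceil\log n\rceil$. We use the following consequence of Markov's inequality applied to $e^S$. If $S$ is a sum of independent indicators, then
$$\mathbb P(S>2\,\mathbb ES+3\log n)\le n^{-3}.\tag{10}$$

**Lemma B.3.** *Let $\beta>0$, $0<\rho\le1$ and $a=2\nu\beta/\rho$. There is a random variable $\xi\in[-a,a]$ with $\mathbb P(\xi=\beta)\ge1-\rho$ and the following property. If $|z|\le1/a$ and $\epsilon$ is an independent standard Gaussian variable, then the laws of $z\xi+\epsilon$ and $-z\xi+\epsilon$ are within $n^{-2}$ in total variation.*

*Proof.* Let $Q$ be an odd polynomial of degree at most $\nu$, and put $\|Q\|_a=\max_{[-a,a]}|Q|$. Bernstein's inequality states that $|Q'(x)|\le\nu\|Q\|_a/\sqrt{a^2-x^2}$. Since $\beta\le a/2$ and $Q(0)=0$, it gives $|Q(\beta)|\le\rho\|Q\|_a$.

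By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $[-a,a]$, of total variation at most $\rho$, satisfies $\int Q\,d\mu=-Q(\beta)$ for all such $Q$. Because $Q$ is odd, we may reflect the negative part of $\mu$ and take $\mu$ positive. Let the law of $\xi$ be the normalization of $\mu$ plus a unit mass at $\beta$. Then $\mathbb P(\xi=\beta)\ge1-\rho$, and $\xi$ and $-\xi$ have the same first $\nu$ moments.

Relative to the standard Gaussian law, $\pm z\xi+\epsilon$ has density $\sum_k\mathbb E(\pm z\xi)^kH_k/k!$. The Hermite polynomials $H_k$ are orthogonal with squared norms $k!$. The difference of the two densities therefore has squared norm at most $4\sum_{k>\nu}1/k!\le4/\nu!$. The total variation distance is at most $(\nu!)^{-1/2}\le n^{-2}$. ∎

Call $\{\varphi_{iv}:i\le s,\ v\le M\}$ an *$(s,M)$-system with constant $\kappa$* if the following hold. Each $\varphi_{iv}$ is bounded by 1 and vanishes outside a cell $Q_i$. The cells are disjoint, with $P(Q_i)=1/s$. For all real coefficients,
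$$\Big\|\sum_{i,v}c_{iv}\varphi_{iv}\Big\|^2\ge\frac\kappa s\sum_{i,v}c_{iv}^2.$$

The next lemma is a form of Assouad's argument.

**Lemma B.4.** *Consider a prior with independent uniform signs $\sigma_{iv}$, under which $g_{0,\ell}=\sum\theta_{iv}\varphi_{iv}$ and $\mathbb P(\theta_{iv}=\beta\sigma_{iv})\ge19/20$. Suppose that flipping one sign changes the law of the data given $\sigma$ by at most $1/5$ in total variation. If the prior gives probability at least $9/10$ to a model, every estimator has worst-case risk at least $\kappa M\beta^2/4$ over that model.*

*Proof.* Project the estimator onto the span of the system, and let $\hat\theta_{iv}$ be its coefficients. The sign of $\hat\theta_{iv}$, with ties broken arbitrarily, differs from $\sigma_{iv}$ with probability at least $2/5$. Hence, with probability at least $2/5-1/20-1/10=1/4$, the parameter lies in the model and $|\hat\theta_{iv}-\theta_{iv}|\ge\beta$. Sum over the $sM$ coordinates. ∎

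We now define the main prior. Fix $t<n_\ell$, and let $\xi_{jiv}$ be independent copies of the variable in Lemma B.3. Set
$$f_0=\beta\sum_{i,v}\sigma_{iv}\varphi_{iv},\qquad f_{0,j}=\sum_{i,v}\sigma_{iv}(\xi_{jiv}-\beta)\varphi_{iv}\quad\text{if }n_j\le t\text{ or }j=\ell,\tag{11}$$
and set the other offsets to zero. Each offset coefficient is at most $2a$ in absolute value, and is nonzero with probability at most $\rho$.

**Lemma B.5.** *Let the noise be standard Gaussian. Consider estimators that use at most $N$ prescribed observations from the groups of size above $t$. Suppose that*
$$\rho\le1/20,\qquad N\beta^2\le s/100,\qquad a^2(2t/s+3\log n)\le1.\tag{12}$$
*If the prior (11) gives probability at least $9/10$ to a model, each such estimator has worst-case risk at least $\kappa M\beta^2/4$ over that model.*

*Proof.* Flip $\sigma_{iv}$ and fix the other signs. Given the signs, the groups are independent.

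For a group with $n_j\le t$, condition on its covariates and on its other coefficients. Its response vector is then a fixed vector plus $\pm\xi_{jiv}w$ plus Gaussian noise, where $w$ lists the values of $\varphi_{iv}$ at the covariates. The squared Euclidean norm of $w$ is at most the number of covariates in $Q_i$. By (10) and (12), it is at most $a^{-2}$ except with probability $n^{-3}$. Projecting onto $w$ and applying Lemma B.3 bounds the total variation distance by $n^{-2}+n^{-3}$. All these groups together contribute at most $2/n$.

For the remaining groups, condition on the target's variables $\xi_{\ell i'v'}$. With probability at least $1-\rho$ we have $\xi_{\ell iv}=\beta$. The flip then changes each regression function by $\pm2\beta\varphi_{iv}$, so the Kullback–Leibler divergence is at most $2N\beta^2/s$. By Pinsker's inequality these groups contribute at most $\rho+1/10$.

The total is at most $1/5$, and Lemma B.4 applies. ∎

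### B.4 Proof of Theorem 3.5

The upper bound is Theorem 3.3 with $\lambda=C\log^3n$. For the lower bound, let $P$ be uniform. For any network $h$ and any $t_0\ge1$,
$$\|h\|_\infty^2\le\phi(t_0)\ \text{ and }\ |h|\le t_0\phi(t_0)\quad\Longrightarrow\quad h\in\mathcal A(\phi).\tag{13}$$
Indeed, approximate $h$ by zero when $t\le t_0$ and by itself when $t>t_0$.

*Step 1: a system of small networks.* Let $S(z)=4\operatorname{dist}(z+\tfrac14,\mathbb Z)-1$, a triangle wave that vanishes at the integers. For $sM\le n$, put
$$\varphi_{iv}(x)=S\big(v\,[(sx_1-i+1)_+-(sx_1-i)_+]\big).$$
This function vanishes unless $(i-1)/s<x_1<i/s$.

The $q$-fold composition of $z\mapsto2z_+-4(z-\tfrac12)_+$ equals $2\operatorname{dist}(2^{q-1}z,\mathbb Z)$ on $[0,1]$. Hence $\varphi_{iv}$ is a network of size and depth at most $C\log n$.

The Fourier series $S(z)=8\pi^{-2}\sum_{k\text{ odd}}\pm k^{-2}\sin(2\pi kz)$ and the triangle inequality give
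$$\Big\|\sum_vc_vS(v\,\cdot)\Big\|_{\mathcal L_2[0,1]}^2\ge\frac{32}{\pi^4}\Big(2-\frac{\pi^2}8\Big)^2\sum_vc_v^2\ge\frac16\sum_vc_v^2.$$
So these functions form an $(s,M)$-system with $\kappa=1/6$.

Any signed sum of them is $4n^2$-Lipschitz in $x_1$. Hoeffding's inequality on a grid therefore shows that, with probability at least $1-1/n$,
$$\Big\|\sum_{i,v}\sigma_{iv}\varphi_{iv}\Big\|_\infty^2\le CM\log n.\tag{14}$$

*Step 2: the first two terms.* Let $(\phi,N)$ be $(\phi_0,n)$ or $(\phi_1,n_\ell)$. Put
$$t_0=N\vee\Lambda,\qquad s=\lfloor t_0\phi(t_0)/\Lambda\rfloor\ge1,\qquad M=1,\qquad\beta^2=s/(100t_0).$$
By (13), $\beta\sum_i\sigma_{i1}\varphi_{i1}\in\mathcal A(\phi)$. Use this function as $f_0$ in the first case and as $f_{0,\ell}$ in the second, with all other functions zero. Pinsker's inequality and Lemma B.4 give $\mathfrak M_\ell\ge c\phi(t_0)/\Lambda=c\phi(N)/\Lambda$.

*Step 3: the third term.* Let $t<n_\ell$ and $t<N\le n$, and put
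$$\psi=\min\big\{\phi_0(N),\ \phi_1(t)\sqrt{t/N}\big\}.$$
Suppose that $N\psi\ge\Lambda$. We show that every estimator considered in Lemma B.5 has worst-case risk at least $c\psi/\Lambda^2$.

Put $t_0=t\vee\Lambda$, so that $\phi_1(t_0)=\phi_1(t)$ and $t_0\le N$. Define
$$D=\lfloor N\psi/\Lambda\rfloor,\qquad s=\min\{D,\lfloor t_0\phi_1(t_0)/\Lambda\rfloor\},\qquad M=\lfloor D/s\rfloor.$$
Then $D/2\le sM\le D$. Either $M=1$ or $M\le2N\psi/(t_0\phi_1(t_0))$. In both cases $M^2\le4N/t_0$.

Take $\rho=1/(20M)$ and $\beta^2=c_2s/(N\Lambda)$ for a small constant $c_2$. Then
$$a^2=1600\,\nu^2M^2\beta^2\le\frac s{100\,t_0}\le\frac{\phi_1(t_0)}{100\,\Lambda},$$
and (12) holds.

It remains to check membership in the model. By (10), with probability at least $1-1/n$, every offset has at most $4\log n$ nonzero coefficients in each cell. On that event,
$$|f_{0,j}|\le Cs\log^2n\le s\Lambda\le t_0\phi_1(t_0),\qquad\|f_{0,j}\|_\infty^2\le64a^2\log^2n\le\phi_1(t_0).$$
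On the event (14),
$$|f_0|\le CD\log n\le N\phi_0(N),\qquad\|f_0\|_\infty^2\le C\beta^2M\log n\le\phi_0(N).$$
By (13), the prior lies in the model with probability at least $9/10$. Lemma B.5 gives the lower bound $M\beta^2/24\ge c\psi/\Lambda^2$.

*Step 4: conclusion.* If $\Psi>0$, take a maximizing $t$ in (2) and put $N=N_t$, which is at least $n_1$. If $t\ge n_\ell$, then $\Psi\le\phi_1(t)\le\phi_1(n_\ell)$. If $N\Psi<\Lambda$, then $\Psi\le\min\{1,\Lambda/n_\ell\}\le\phi_1(n_\ell)$. Step 2 covers these two cases, and Step 3 covers the remaining one. ∎

### B.5 Proof of Theorem 3.7

**Part (a).** We use the following consequence of Theorem 5 of Schmidt-Hieber (2020). For integers $1\le J\le n$, a function in a fixed $p$-Hölder ball on $[0,1]^K$ can be approximated uniformly within $CJ^{-p/K}$ by a ReLU network with parameters in $[-1,1]$, depth at most $C\log n$ and size at most $CJ\log n$.

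Apply this to each component after rescaling its domain, and clip the outputs to $[-1,1]$. The components are Lipschitz, so the composed network has error at most $CJ^{-1/\gamma_i}$. Taking $J=\lceil t\phi_i(t)\rceil$ shows that
$$\mathcal H(l,\mathcal P_i)\subset\mathcal A\big(\min\{1,C\phi_i\log n\}\big).$$
Theorem 3.3 now gives the result.

**Part (b).** Each model contains a $p$-Hölder ball of positive radius in $K$ variables with $K/p=\gamma_i$. The minimax risk over such a ball from $t$ observations is at least $ct^{-2p/(2p+K)}$ (Stone, 1982). This gives the first two terms. As in Step 4 above, it remains to treat a maximizing $t<n_\ell$ in (2). Put $N=N_t$, and note that $N\Psi\ge1$.

*Step 1: the system.* Put $b=\lfloor(N\Psi)^{1/d}\rfloor+1$ and $D=b^d$. Then
$$2\le b\le2n^{1/d},\qquad N\Psi\le D\le2^dN\Psi.$$
Let $s=b^{d'}$ be the largest power of $b$ not exceeding $\min\{D,t\phi_1(t)\}$, and put $M=D/s$. The definitions of $\Psi$ and $\phi_i$ give
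$$M^2\le Cb^2N/t,\qquad s/t\le\phi_1(t)\le s^{-2/\gamma_1},\qquad D/N\le CD^{-2/\gamma_0}.\tag{15}$$

Divide $[0,1]^d$ into $b^d$ cubes indexed by $(\mathbf j',\mathbf j'')\in\{0,\dots,b-1\}^d$, where $\mathbf j'$ contains the first $d'$ indices. The *core* of a cube is the product of the middle halves of its sides.

Let $\omega$ be 1-periodic, with $\omega(z)=\min\{1,4|z-\frac12|\}$ on $[0,1]$. The window $B(x)=(1-\sum_w\omega(bx_w))_+$ vanishes outside the cores, and its norm under the uniform distribution is a positive constant. For $i\in\{0,\dots,b-1\}^{d'}$ and $v\in\{0,\dots,b-1\}^{d-d'}$, define
$$\varphi_{iv}(x)=B(x)\,\mathbf 1\{\mathbf j'=i\}\cos(2\pi v\cdot\mathbf j''/b-\pi/4).$$
The identity $2\cos(y-\frac\pi4)\cos(y'-\frac\pi4)=\cos(y-y')+\sin(y+y')$ shows that these functions are orthogonal. They form an $(s,M)$-system with $\kappa=\|B\|^2/2$.

*Step 2: operations within the model.* Each model allows all univariate 1-Lipschitz components bounded by 1, including the identity on $[-1,1]$. After a smooth cutoff, it also allows a small constant times the product of two inputs, and linear combinations of two inputs with small coefficients.

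Since $x_w\mapsto\omega(bx_w)/(4b)$ is 1-Lipschitz, the model computes $cB/b$. It also computes $\chi(x_w)/2$, where $\chi$ is the 2-Lipschitz staircase that equals $j/b$ on the middle half of $[j/b,(j+1)/b]$.

Let $(p,K)$ attain the model's value of $\gamma$. Let $F$ be any table with values in $[-1,1]$ that depends on $q$ of the cube indices. We claim that the model contains a function equal on the cores to
$$c\,b^{-p}(b^q)^{-1/\gamma}F.\tag{16}$$
Split the $q$ coordinates into $K$ lists of length at most $\lceil q/K\rceil$. For each list, compute $c\sum_ub^{1-u}\chi(x_{w_u})$, where $w_u$ is its $u$th coordinate. Distinct index vectors give points of $\mathbb R^K$ separated by at least $cb^{-\lceil q/K\rceil}$. Disjoint smooth bumps at these points form a $(p,K)$-component if their heights are at most $cb^{-p\lceil q/K\rceil}$. This proves (16).

*Step 3: membership.* Use the prior (11) with
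$$\rho=n^{-3/d}/M,\qquad\beta^2=\zeta s/N,\qquad\zeta=n^{-(2p_{\max}+13)/d}.$$
By (15),
$$a^2\le C\nu^2n^{8/d}\zeta\,s/t.\tag{17}$$
Since $s\le t$, condition (12) holds for large $n$.

The function $f_0$ is $B$ times a table on all $D$ cubes. By Hoeffding's inequality, with probability at least $1-1/n$ all squared entries of this table are at most
$$C\beta^2M\log n\le C\zeta D^{-2/\gamma_0}\log n.$$
Multiplying (16) by $cB/b$ realizes $B$ times any table with squared entries at most $cb^{-2p_{\max}-2}D^{-2/\gamma_0}$. Thus $f_0$ is in its model on this event.

The probability that a given offset has more than $d$ nonzero coefficients in a given cell is at most $(M\rho)^{d+1}\le n^{-3}$. Hence, with probability at least $1-C/n$, each offset is a sum of $d$ functions with at most one nonzero coefficient per cell.

Consider one such function. Let its coefficient in cell $i$ be $2a\sin\eta_i$, with $|\eta_i|\le\pi/2$, and let its frequency there be $v(i)$. On the cores it equals
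$$aB\,[\sin(\Theta+\eta_i-\pi/4)-\sin(\Theta-\eta_i-\pi/4)],\qquad\Theta=2\pi\sum_{w>d'}v_w(i)\chi(x_w).$$
Apply (16) to the tables $v_w(i)/b$ and $\eta_i/2$. Products with the staircases, followed by sums, then compute $\alpha(\Theta\pm\eta_i)$ on the cores, where
$$\alpha=cb^{-p_{\max}-1}s^{-1/\gamma_1}.$$

The map $z\mapsto\alpha\sin(z/\alpha-\pi/4)$ is 1-Lipschitz. Apply it, take the difference, sum the $d$ functions, and multiply by $cB/b$. After scaling down, this realizes the offset whenever
$$a^2\le cb^{-2p_{\max}-4}s^{-2/\gamma_1}.$$
This inequality follows from (15) and (17) for large $n$. The construction uses at most $3\lceil\log_2d\rceil+7\le l$ levels, and shorter branches are padded with identities.

Lemma B.5 now gives the lower bound $cM\beta^2=c\zeta D/N\ge c\zeta\Psi$. ∎

### B.6 Proof of Proposition 3.8

Put $\psi=\min\{\phi_0(m),m^{-1/2}\}$. Use the system of Section B.4 with $s=1$ and $M=\lfloor m\psi/\Lambda\rfloor$, so that $1\le M\le\sqrt m/\Lambda$. Put $\beta=c/\sqrt m$ for a small $c$.

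Divide the source labels into $M$ sets, where set $v$ has probability $p_v\ge1/(2M)$ given that the label is not 1. Define
$$f_0=\beta\sum_v\sigma_v\varphi_{1v},\qquad f_{0,1}=0,\qquad f_{0,j}=-\frac{\beta\sigma_v}{p_v}\varphi_{1v}\quad\text{for }j\text{ in set }v.$$
The offsets belong to $\mathcal A(\phi_1)$ by (13) with $t_0=\Lambda$. On the event (14), $f_0$ belongs to $\mathcal A(\phi_0)$ by (13) with $t_0=m$.

Every regression function is bounded by $3\beta M\le1/2$. Let the responses take values $\pm1$ with these means. This satisfies Assumption 3.1 by Hoeffding's lemma.

The source regression functions average to zero. An unlabelled source response is therefore a uniform sign, independent of its covariate, whatever $\sigma$ is. Flipping one sign changes the law of the available data by a Kullback–Leibler divergence of at most $Cm\beta^2$. Pinsker's inequality and Lemma B.4 give the lower bound $M\beta^2/24\ge c\psi/\Lambda$. ∎

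### B.7 Proof of Corollary 3.9

Let $A$ denote the supremum in the statement. Put $N=\lceil k(C_2W\log^8n/W_1)^2\rceil$ for a large constant $C_2$. The bounds on $W$ ensure that $k<N\le m$.

Fit the candidates $T(\hat f+h)$ to $N$ target observations. By Lemma B.1, applied conditionally on the sources, this estimator has worst-case risk at most $C(A+W\log^4n/N)$.

Step 3 of Section B.4 applies with $t=k$ and $\psi=W_1/\sqrt{kN}$, because $\phi_0(N)\ge\psi$ and $N\psi\ge\Lambda$. Hence
$$\frac{cW_1}{\sqrt{kN}\,\log^4n}\le C\Big(A+\frac{W\log^4n}N\Big).$$
For large $C_2$, the last term contributes at most half of the left side. Substituting the value of $N$ gives $A\ge cW_1^2/(kW\log^{12}n)$. ∎
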